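\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs}
\usepackage[margin=2.3cm,nohead]{geometry}
\setlist[enumerate]{label=(\roman*),align=left}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\bd}{bd}

\begin{document}
\title{Adaptive Metrics for Nonconvex Vector Optimization:\\ The Convex Rate on Smooth Subanalytic Problems\\ and the Price of Bounded Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study norm-minimization-based outer approximation for vector optimization problems with $q$ objectives that need not be convex. A scalarization in an inner-product norm, solved to global optimality, then removes an ellipsoid instead of a halfspace. Suppose that the feasible set is compact and known, the objective map is differentiable with a known curvature bound, both are globally subanalytic, and the solver returns efficient solutions with lexicographic tie-breaking. This covers bounded polynomial problems with continuous or integer variables. Our main result is a randomized adaptive-metric algorithm that returns certified inner and outer approximations of the upper image within $\eps$, after an expected $O(\eps^{-(q-1)/2})$ scalarizations. This is the optimal order of the convex case, and no constraint qualification is needed. Second, on the same class we determine the worst-case exponent of outer approximations built from ellipsoids of bounded condition number: it is $\max\{(q-1)/2,\,q-2\}$. For $q\ge4$, uniformly conditioned metrics therefore lose a power of $1/\eps$, already on a quadratic problem. Finally, for semiconcave frontiers, a restarted second-moment update with vanishing regularization gives outer error $O(\eps)$ from $O(\eps^{-(q-1)/2})$ scalarizations, deterministically and without subanalyticity. All bounds count scalarizations, not running time.
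\end{abstract}

\section{Introduction}

A vector optimization problem asks for the minimal values of a map $\Gamma:X\to\R^q$ in the order induced by a cone $C$. These values lie on the boundary of the \emph{upper image}
\[
P:=\Gamma(X)+C,
\]
and objective-space algorithms approximate $P$ by solving a sequence of scalar problems. Each of these is a full optimization over $X$, so their number is a natural measure of cost.

For convex problems, outer approximation algorithms in the tradition of Benson \cite{benson,lru} intersect supporting halfspaces of $P$. Ararat, Ulus and Umer \cite{auu22,auu24} obtain the halfspaces by projecting vertices onto $P$, and prove the Hausdorff rate $O(k^{2/(1-q)})$ after $k$ Euclidean cuts. Equivalently, $O(\eps^{-(q-1)/2})$ cuts give accuracy $\eps$. This is the optimal order for polyhedral approximation \cite{dudley,lotov}, and we call it the \emph{convex rate}.

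Alshahrani \cite{adaptive} lets the projection metric follow the cut-normals $u_i$, through the matrices $M_k=\eps_0I+\frac1k\sum_{i\le k}u_iu_i^\top$. The regularization $\eps_0$ bounds the condition number, the convex rate survives, and conditioning enters only the constant. The experiments there show no speed advantage from adaptation. The same exponent holds for $\ell_p$-norms with $1<p<\infty$ \cite{lp}.

These results leave a basic question. For which problems does an adaptive metric improve the worst-case exponent? A projection in the metric $M$ proves that a certain ellipsoid contains no point of $P$. If $P$ is convex, this ellipsoid lies inside the halfspace that the algorithm removes, so its shape is discarded. If $P$ is not convex, the halfspace is invalid, and the ellipsoid itself becomes the cut.

We show that in this setting the choice of metric does determine the exponent. For problems with smooth objectives and subanalytic data (Assumptions~\ref{ass:standing}--\ref{ass:sub}), the worst-case number of scalarizations grows like $\eps^{-\alpha}$, up to logarithms in the middle row, with the following $\alpha$.
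\begin{center}
\begin{tabular}{ll}
\toprule
Cuts forming the outer approximation & Exponent $\alpha$\\
\midrule
translates of $-C$ & at least $q-1$\\
ellipsoids of bounded condition number & $\max\{(q-1)/2,\ q-2\}$\\
ellipsoids with adaptive metrics & $(q-1)/2$\\
\bottomrule
\end{tabular}
\end{center}
The obstruction in the middle row is a \emph{crease}, where two branches of the frontier cross. An ellipsoid that comes close to a crease must be thin across it, and it is efficient only if it is long along it.

We now place these results in the literature. Certified methods for nonconvex multiobjective problems usually enclose the nondominated set in boxes. Examples are the branch-and-bound framework of Eichfelder, Kirst, Meng and Stein \cite{ekms}, the box-coverage of Eichfelder and Warnow \cite{ew}, and the relaxation method of Link and Volkwein \cite{lv}. Their lower bound sets exclude translates of $-C$, as in the first row of the table. We are not aware of an earlier result that gives the convex rate for general polynomial problems.

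Removing empty balls found by distance minimization is an established idea. Baier, Gerdts and Xausa \cite{bgx} use it for reachable sets, and Har-Peled, Kumar, Mount and Raichel \cite{hkmr} use it to explore point sets by nearest-neighbor queries. Deits and Tedrake \cite{iris} grow obstacle-free regions by alternating projections with updates of an ellipsoidal metric. Our concern is the number of such cuts and its dependence on the metric.

Several of our tools are classical. Metrics built from the absolute value of a Hessian come from anisotropic mesh adaptation \cite{csx}, and the logarithmic analysis of greedy covering goes back to Johnson \cite{johnson}. Singularities are handled by the parametrization theorem of Yomdin and Gromov \cite{yomdin,gromov}, in the form due to Pila and Wilkie \cite{pw,bvdd}. Section~\ref{sec:moment} combines the determinant argument of ellipsoid methods \cite{gls} with a dual packing argument modeled on that of Arya, Arya, da~Fonseca and Mount \cite{aafm}.

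The paper makes four contributions.
\begin{enumerate}
\item (Section~\ref{sec:framework}, Theorem~\ref{thm:cover}) For smooth objectives with a known curvature bound, we give a randomized rule for choosing metrics that always ends with a certified enclosure. Its expected cost is at most a logarithmic factor times the least number of cuts at a comparable accuracy, plus a multiple of a packing number of the efficient set.
\item (Section~\ref{sec:convergence}, Theorem~\ref{thm:main}) If the data are also subanalytic, an adaptive-metric algorithm attains the convex rate in expectation, with no logarithmic loss. This is our main result. The frontier may be disconnected and may have creases, corners and cusps.
\item (Section~\ref{sec:conditioning}, Theorems~\ref{thm:lower} and~\ref{thm:euclid}) We prove the remaining entries of the table. For $q\ge4$, outer approximations built from the cuts can reach the convex rate on a certain quadratic problem only if the condition numbers grow polynomially in $1/\eps$.
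\item (Section~\ref{sec:moment}, Theorem~\ref{thm:moment}) For semiconcave frontiers, a version of the second-moment update of \cite{adaptive} attains the convex rate once it is restarted at each reference point and regularized at the level of the tolerance. The constant has no further dependence on the number of decision variables.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:framework} and~\ref{sec:convergence} describe and analyze the main algorithm. Section~\ref{sec:conditioning} treats bounded conditioning, Section~\ref{sec:moment} treats second-moment metrics, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries and Problem Setting}\label{sec:prelim}

Throughout, $q\ge2$ and $d:=q-1$. We write $|\cdot|$ for the Euclidean norm, $\B$ for its closed unit ball, and $\delta_H$ for the Euclidean Hausdorff distance. For $M\succ0$, let $\|y\|_M:=\sqrt{y^\top My}$ and let $\kappa(M)$ be the condition number. An \emph{ellipsoid} with center $v$ and metric $M$ is the open set $\{y:\|y-v\|_M<1\}$. The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, but not on the tolerance.

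\begin{assumption}[Standing hypotheses]\label{ass:standing}
The cone $C\subset\R^q$ is polyhedral, solid and pointed. The set $X\subset\R^n$ is nonempty and compact, $\Gamma$ is continuous, and an integer $R\ge1$ with $\Gamma(X)\subset R\B$ is known. Scalarizations are solved to global optimality.
\end{assumption}

We write $y\le_Cy'$ if $y'-y\in C$, and $C^+$ for the dual cone. The interiors of $C$ and $C^+$ intersect: otherwise a separating vector $w\ne0$ would satisfy $w\in C^+$ and $-w\in C$, giving $-|w|^2\ge0$. Fix a unit vector $e$ and $\nu\in(0,1)$ with $e+\nu\B\subset C\cap C^+$. Then
\begin{equation}\label{eq:cone}
te+b\in C\qquad\text{whenever }|b|\le\nu t.
\end{equation}
Identify $H:=e^\perp$ with $\R^d$, let $\pi$ be the orthogonal projection onto $H$, and put $D:=[-R,R]^d\subset H$. For a nonempty closed set $U\subset P$ with $U=U+C$, define the \emph{height function}
\[
\phi_U(u):=\min\{t:u+te\in U\},\qquad u\in H.
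\]
By \eqref{eq:cone}, it is finite and $(1/\nu)$-Lipschitz, and $U$ is its epigraph. We write $\phi:=\phi_P$, so $\bd P$ is the graph of $\phi$.

\subsection{Ellipsoidal Cuts}

We use the scalarization of \cite{auu22,adaptive}, without a slice constraint:
\begin{equation}\tag{$P_M(v)$}
\min\ \|z\|_M\quad\text{s.t.}\quad x\in X,\quad\Gamma(x)\le_Cv+z.
\end{equation}
Its optimal value $s$ is the $M$-distance from $v$ to $P$. The \emph{cut} $\E:=\{y:\|y-v\|_M<s\}$ is disjoint from $P$, and hence so is $\E-C$. In particular, if an ellipsoid misses $P$, then the scalarization with its center and metric gives a cut containing it. After cuts $\E_1,\dots,\E_k$, put
\[
W:=\bigcup_{i\le k}(\E_i-C),\qquad A_k:=(D+\R e)\setminus W.
\]
Then $\Gamma(X)\subset A_k$, so $A_k+C$ is an outer approximation of $P$. The optimal values alone exclude no further point of $D+\R e$, since adding any point of $A_k$ to $\Gamma(X)$ leaves all of them unchanged.

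\begin{definition}[Resolution]
A family of ellipsoids disjoint from $P$ \emph{resolves $u\in D$ within $\delta$} if $u+(\phi(u)-\delta)e\in\E-C$ for one of its members $\E$.
\end{definition}

If the cuts resolve every $u\in D$ within $\delta$, then $\delta_H(A_k+C,P)\le\delta$. Conversely, by \eqref{eq:cone}, an error $\delta_H(A_k+C,P)<\nu\delta$ implies that they resolve every $u\in D$ within $\delta$.

\begin{lemma}[Height evaluation]\label{lem:height}
For $u\in D$, one scalarization determines $\phi(u)$ to any prescribed accuracy.
\end{lemma}
\begin{proof}
Take $v=u-Re$ and $\|z\|_M^2=\eta^{-2}|\pi z|^2+\langle z,e\rangle^2$. Since $\phi\ge-R$, the optimal value satisfies $s\le\phi(u)+R$, and this is bounded in terms of $q,\nu,R$. An optimal $z$ has $|\pi z|\le\eta s$ and $\phi(u+\pi z)\le s-R$. Hence $s-R\le\phi(u)\le s-R+\eta s/\nu$, and it suffices to take $\eta$ small.
\end{proof}

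\subsection{Local Models and Enclosures}

A solution $x\in X$ is \emph{efficient} if $\Gamma(x)$ is $\le_C$-minimal in $\Gamma(X)$. Let $X^\star$ be the set of efficient solutions that are lexicographically smallest among the points of $X$ with the same image.

\begin{assumption}[Smoothness and tie-breaking]\label{ass:smooth}
The set $X$ is known. The map $\Gamma$ is $C^1$ near $X$, and a constant $\Lambda>0$ is known with
\[
|\Gamma(x')-\Gamma(x)-\Gamma'(x)(x'-x)|\le\tfrac\Lambda2|x'-x|^2\qquad(x,x'\in X).
\]
Each scalarization returns an optimal pair $(x,z)$ with $x\in X^\star$, together with $\Gamma(x)$ and $\Gamma'(x)$.
\end{assumption}

Any optimal pair can be brought into this form by $n+1$ further scalar problems. First minimize $\langle e,\Gamma(x')\rangle$ subject to $\Gamma(x')\le_C\Gamma(x)$, and then minimize the coordinates in turn over the resulting fiber. We count this as part of the scalarization.

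For a tolerance $\eps\in(0,1]$, put $a:=\eps/6$ and $r:=\sqrt{\nu a/\Lambda}$. The \emph{local model} at $x\in X$ is
\[
U(x):=\{\Gamma(x)+\Gamma'(x)(x'-x):x'\in X,\ |x'-x|\le r\}+\tfrac a2e+C.
\]

\begin{lemma}[Local models]\label{lem:model}
We have $U(x)\subset P$, and $\Gamma(x')+ae\in U(x)$ for all $x'\in X$ with $|x'-x|\le r$.
\end{lemma}
\begin{proof}
For such $x'$, the point $y:=\Gamma(x)+\Gamma'(x)(x'-x)$ is within $\nu a/2$ of $\Gamma(x')$. By \eqref{eq:cone}, $\Gamma(x')\le_Cy+\frac a2e\le_C\Gamma(x')+ae$.
\end{proof}

\begin{definition}[Enclosure]
An \emph{$\eps$-enclosure} consists of a set $A_k$ and a finite union $U$ of local models such that $A_k+\eps e\subset U$.
\end{definition}

An $\eps$-enclosure satisfies $U\subset P\subset A_k+C\subset U-\eps e$. Thus both approximations are within Hausdorff distance $\eps$ of $P$, and every point of $U$ is dominated by the image of a feasible $x'$ appearing in a local model.

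\section{Adaptive-Metric Framework}\label{sec:framework}

The algorithm has two stages. The first estimates the curvature of the frontier and chooses metrics to match it. Its estimates may be wrong near singularities, but its cuts are always valid. The second stage finds what is missing and produces the certificate.

\subsection{Curvature Stage}

Put $h:=1/\lceil a^{-1/2}\rceil$, so that $\sqrt a/2\le h\le\sqrt a$, and tile $D$ by cubes of side $h$. Fix a set $\Omega\subset[-\frac12,\frac12]^d$ of $\binom{d+2}2$ nodes on which quadratic interpolation is uniquely solvable. For each cube $Q$, with center $u_Q$, proceed as follows.
\begin{enumerate}
\item Evaluate $\phi$ on $u_Q+h\Omega$ to accuracy $h^3$ (Lemma~\ref{lem:height}). Let $\Phi$ be the quadratic interpolant and $B$ its Hessian. If $\|B\|>h^{-1/(2d)}$, skip the cube.
\item Put $S:=I+(B^2)^{1/2}$, and choose a maximal subset $\{u_i\}$ of $Q$ that is $(h/5)$-separated in $\|\cdot\|_S$.
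\item For each $u_i$, solve the scalarization given by the center and metric of the ellipsoid
\begin{equation}\label{eq:curv}
\Bigl\{u_i+\xi+\bigl(\Phi(u_i)+\langle\nabla\Phi(u_i),\xi\rangle-\tfrac a2+t\bigr)e:\ \xi\in H,\ t\in\R,\ \frac{\|\xi\|_S^2}{a}+\frac{t^2}{a^2}<\frac1{16}\Bigr\}.
\end{equation}
\end{enumerate}
Since $S\succeq I$, the $S$-balls of radius $h/10$ around the $u_i$ lie in the concentric double $2Q$. Comparing volumes, the cube costs at most $K\sqrt{\det S}$ scalarizations, or at most $K$ if it is skipped.

\subsection{Covering Stage}

Let $\mathcal F$ be a translation-invariant family of ellipsoids that contains all open Euclidean balls. Let $G\subset D$ be a finite set with $|G|\le Ka^{-d}$ such that every point of $D$ is within $\nu a$ of $G$. The stage starts from any given cuts. It solves one Euclidean scalarization, with solution $x_1$, and sets $U:=U(x_1)$. For $u\in G$, define the \emph{test point}
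\[
p(u):=u+(\phi_U(u)-4a)e,
\]
and call $u$ \emph{open} if $p(u)\notin W$. Call $\E\in\mathcal F$ \emph{admissible} if $(\E+ae)\cap U=\emptyset$. While open points exist, repeat the following iteration.
\begin{enumerate}
\item Draw an open $u$ uniformly at random, and solve the Euclidean scalarization at $p(u)+2ae$.
\item Choose an admissible $\E$ for which $\E-C$ contains the test points of as many open points as possible. Solve the scalarization with its center and metric.
\item Add both cuts to $W$, and add the local models of both solutions to $U$.
\end{enumerate}

\begin{theorem}[Correctness and comparison with the best cuts]\label{thm:cover}
Let Assumptions~\ref{ass:standing} and~\ref{ass:smooth} hold. Let $N$ be the least number of ellipsoids from $\mathcal F$, disjoint from $P$, that together with the initial cuts resolve all of $D$ within $a$. Let $\Pi$ be the largest size of a subset of $X^\star$ with pairwise distances greater than $r$. The covering stage always terminates with an $\eps$-enclosure, and its expected number of scalarizations is at most
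\[
4\Pi+4N\ln|G|.
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (correctness).} Test points move only downward, and $W=W-C$ grows. Hence a point that ceases to be open never reopens. Suppose that no point is open, and let $y=u'+te\in A_k$. Take $u\in G$ with $|u-u'|\le\nu a$. If $t\le\phi_U(u)-5a$, then $y\le_Cp(u)$ by \eqref{eq:cone}, so $y\in W$, a contradiction. Therefore $t>\phi_U(u)-5a\ge\phi_U(u')-6a$, and $y+\eps e\in U$.

\emph{Step 2 (discoveries).} Call an iteration a \emph{discovery} if it returns some $x$ with $\Gamma(x)+ae\notin U$, where $U$ is taken at the start of the iteration. By Lemma~\ref{lem:model}, this $x$ is farther than $r$ from every solution whose model is already in $U$. So there are at most $\Pi-1$ discoveries.

Call an open $u$ \emph{loose} if $v:=p(u)+2ae$ belongs to $P$. If a loose point is drawn, the solver returns $x$ with $\Gamma(x)\le_Cv$. Since $v+ae\notin U$, this is a discovery. If the point drawn is not loose, the cut contains $v$, and $u$ ceases to be open. Thus the stage ends within $|G|+\Pi$ iterations.

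Similarly, if the ellipsoid $\E$ chosen in (ii) meets $P$, then $\Gamma(x)\le_Cv+z\in\E$ for its center $v$ and the returned pair. Admissibility makes this a discovery. In an iteration without a discovery, the cut therefore contains $\E$.

\emph{Step 3 (progress).} Let $\E_1^*,\dots,\E_N^*$ be as in the definition of $N$. The translates $\E_j^*-ae$ are always admissible, because $U\subset P$. If $u$ is open and not loose, then $p(u)\le_Cu+(\phi(u)-2a)e$. The initial cuts do not resolve $u$ within $a$, since $p(u)\notin W$. Hence $p(u)\in(\E_j^*-ae)-C$ for some $j$.

Suppose that fewer than half of the open points are loose. Then $N\ge1$, and some admissible ellipsoid covers at least a fraction $1/(2N)$ of their test points. If no discovery occurs, the number of open points shrinks by the factor $1-1/(2N)$. There are at most $2N\ln|G|+1$ such iterations.

\emph{Step 4 (counting).} If at least half of the open points are loose, the conditional probability of a discovery is at least $1/2$. The expected number of these iterations is thus at most twice the expected number of discoveries among them. In total, the expected number of iterations is at most $2(\Pi-1)+2N\ln|G|+1$. Each uses two scalarizations, and the initialization uses one.
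\end{proof}

\begin{remark}[Work between scalarizations]
The choices above use only $X$, the earlier cuts and the local models. If $X$ is convex, evaluating $\phi_U$ and testing admissibility reduce to convex programs. The search over ellipsoids in (ii) is not counted, and we do not claim that it is cheap.
\end{remark}

\section{Convergence Analysis}\label{sec:convergence}

Theorem~\ref{thm:cover} loses a logarithm on every cut that the covering stage must supply. We show that the curvature stage leaves it only a polynomially small fraction of the work.

\subsection{Geometry of Subanalytic Upper Images}

\begin{assumption}[Subanalytic data]\label{ass:sub}
The set $X$ and the graph of $\Gamma|_X$ are globally subanalytic.
\end{assumption}

This holds if $\Gamma$ is analytic near $X$ and $X$ is cut out of a box by finitely many inequalities analytic near that box. Integrality constraints on bounded variables are allowed. From now on, ``subanalytic'' means globally subanalytic. We use the following facts.
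\begin{enumerate}[label=(T\arabic*)]
\item Subanalytic sets form an o-minimal structure \cite{vddm}. They are closed under first-order constructions, their boundaries have empty interior, and subanalytic injections preserve dimension. For each $m$, a subanalytic function on $\R^d$ is $C^m$ on the open cells of a finite cell decomposition, which can be chosen compatible with finitely many given subanalytic sets.
\item A subanalytic function of one variable that tends to $0$ as $\sigma\downarrow0$ is $O(\sigma^\beta)$ for some $\beta>0$ \cite{vddm}.
\item A bounded subanalytic set of dimension $m$ is the union of finitely many images of subanalytic $C^2$ maps on $(0,1)^m$ with bounded derivatives of order at most two \cite[Thm.~4.1]{bvdd}. In particular, it has finite $m$-dimensional measure and is covered by $K\lambda^{-m}$ balls of radius $\lambda$, for all $\lambda\le1$.
\item For a subanalytic family of subsets of $[-1,1]^d$ with empty interior, each member is the union of a uniformly bounded number of images of $C^1$ maps on cubes $(0,1)^m$, $m<d$, with partial derivatives bounded by $1$ \cite[Thm.~1.3]{bvdd}. In particular, each member is covered by $K\lambda^{1-d}$ balls of radius $\lambda\le1$, with one $K$ for the family.
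\end{enumerate}
By (T1), $\phi$ and $X^\star$ are subanalytic. The map $\Gamma$ sends $X^\star$ injectively into the graph of $\phi$, so $\dim X^\star\le d$. By (T3),
\begin{equation}\label{eq:pack}
\Pi\le Kr^{-d}\le Ka^{-d/2}.
\end{equation}
The next lemma follows an argument used by Kurdyka and Paw\l ucki \cite{kp}.

\begin{lemma}[Derivative bounds]\label{lem:deriv}
There is a closed subanalytic set $Z\subset H$ with empty interior such that $\phi$ is $C^3$ off $Z$ and, with $\ell(u):=\min\{1,\dist(u,Z)\}$,
\[
\|\nabla^2\phi(u)\|\le K/\ell(u),\qquad\|\nabla^3\phi(u)\|\le K/\ell(u)^2\qquad(u\notin Z).
\]
For $\sigma\in(0,1]$, the set $D_\sigma:=\{u\in D:\ell(u)\le\sigma\}$ is covered by $K\sigma^{1-d}$ balls of radius $\sigma$.
\end{lemma}
\begin{proof}
By (T1), there is a cell decomposition on whose open cells $\phi$ is $C^4$ and every partial derivative of order three or four has constant sign. Let $Z$ be the union of the other cells. A differentiable convex or concave function $g$ on $(-\lambda,\lambda)$ satisfies $|g'(0)|\le2\sup|g|/\lambda$. Apply this to the first partial derivatives of $\phi$, which are bounded by $1/\nu$, on coordinate segments through $u$ with $\lambda=\ell(u)$. This gives the first bound. Applying it to the second partial derivatives with $\lambda=\ell(u)/2$ gives the second. The last claim follows from (T3) for $Z\cap2D$.
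\end{proof}

\begin{lemma}[Effect of the curvature stage]\label{lem:curv}
For small $\eps$, the curvature stage uses at most $Ka^{-d/2}$ scalarizations. Its cuts resolve $D\setminus D_\sigma$ within $a$, where $\sigma:=2h^{1/(4d)}$.
\end{lemma}
\begin{proof}
\emph{Step 1 (reliable cubes).} Call $Q$ \emph{reliable} if $\ell\ge h^{1/4}$ on $2Q$. In that case Lemma~\ref{lem:deriv} shows that the quadratic Taylor polynomial of $\phi$ at any $u\in Q$ is within $Kh^{5/2}$ of $\phi$ on $2Q$. It therefore differs from $\Phi$ by at most $Kh^{5/2}$ at the nodes. Rescale $Q$ to a unit cube and use the equivalence of norms on quadratic polynomials. For small $h$ we obtain
\begin{equation}\label{eq:fit}
|\Phi-\phi|\le Kh^{5/2}\le a/8\ \text{ on }2Q,\qquad\|B-\nabla^2\phi(u)\|\le Kh^{1/2}\le1\ \text{ for }u\in Q.
\end{equation}

\emph{Step 2 (cost).} On a reliable cube, corresponding eigenvalues of $B$ and $\nabla^2\phi(u)$ differ by at most $1$. Hence $\sqrt{\det S}\le\det S\le K\det(I+\nabla^2\phi(u)^2)^{1/2}$ for every $u\in Q$. The reliable cubes together cost at most
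\[
Kh^{-d}\int_{D\setminus Z}\det\bigl(I+\nabla^2\phi(u)^2\bigr)^{1/2}\,du.
\]
The integral is the $d$-dimensional measure of the graph of $\nabla\phi$ over $D\setminus Z$. This graph is bounded and subanalytic, so the integral is finite by (T3).

The other cubes lie in $D_{2h^{1/4}}$, so there are at most $Kh^{1/4-d}$ of them. By the skipping rule, each costs at most $K(1+h^{-1/(2d)})^{d/2}\le Kh^{-1/4}$. Their total is also at most $Kh^{-d}$.

\emph{Step 3 (resolution).} Let $u\in Q$ with $\ell(u)>\sigma$. For small $h$ we have $\ell\ge h^{1/(4d)}$ on $2Q$. So $Q$ is reliable, and $\|B\|\le1+Kh^{-1/(4d)}\le h^{-1/(2d)}$, so it is not skipped. In \eqref{eq:curv} we have $u_i+\xi\in2Q$, $|t|<a/4$, and $\frac12|\xi^\top B\xi|<a/32$. By \eqref{eq:fit}, the height of the point indexed by $(\xi,t)$ is within $5a/32$ of
\[
\phi(u_i+\xi)-a/2+t.
\]
That height is below $\phi(u_i+\xi)$, so the ellipsoid misses $P$ and lies in its cut. Finally, choose $i$ with $\|u-u_i\|_S\le h/5$. The point with $\xi=u-u_i$ and $t=0$ belongs to the ellipsoid and has height above $\phi(u)-a$.
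\end{proof}

\begin{lemma}[Cuts near the singular set]\label{lem:sing}
There is $\beta>0$ such that, for all $\sigma\in(0,\frac12)$, the set $D_\sigma$ can be resolved within $a$ by at most $K(\sigma^\beta+\sqrt a)\,a^{-d/2}$ ellipsoids disjoint from $P$.
\end{lemma}
\begin{proof}
\emph{Step 1 (charts without boundary).} Apply (T3) to the graph of $\phi$ over $D$. Each resulting map $f$ extends to $[0,1]^d$ with a Lipschitz derivative. Define $\omega(t):=3t^2-2t^3$ on $[0,1]$, and extend it by $0$ on the left and by $1$ on the right. Put $F(t):=f(\omega(t_1),\dots,\omega(t_d))$. This subanalytic map sends all of $\R^d$ into $\bd P$, and $F([0,1]^d)$ contains the image of $f$. Its derivative is Lipschitz, so for some $K_0$ common to all charts,
\begin{equation}\label{eq:taylor}
|F(t')-F(t)-F'(t)(t'-t)|\le K_0|t'-t|^2\qquad(t,t'\in\R^d).
\end{equation}

\emph{Step 2 (one ellipsoid per parameter ball).} Put $K_1:=(4K_0+3)/\nu$ and $\rho:=\sqrt{a/(2K_1)}$. For $t\in\R^d$ and $J:=F'(t)$, consider
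\[
\E_t:=F(t)+\{\rho J\xi+\rho^2\zeta:\ \xi\in\R^d,\ \zeta\in\R^q,\ |\xi|^2+|\zeta|^2<4\}.
\]
This is an ellipsoid whose metric is a multiple of $(JJ^\top+\rho^2I)^{-1}$. By \eqref{eq:taylor}, each of its points is within $(4K_0+2)\rho^2<\nu a/2$ of a point $F(t+\rho\xi)\in\bd P$. By \eqref{eq:cone}, $\E_t-\frac a2e$ is disjoint from $P$.

Conversely, let $y\in\bd P$ be within $\rho^2$ of $F(t')$, where $|t'-t|\le\rho$. Then $y$ is within $(K_0+1)\rho^2\le\nu a/2$ of a point $y'\in\E_t$, so $y-ae\le_Cy'-\frac a2e$. Thus $\E_t-\frac a2e$ resolves $\pi y$ within $a$.

\emph{Step 3 (few parameter balls).} For each chart, let
\[
V_\sigma:=\{t\in[0,1]^d:0<\ell(\pi F(t))<2\sigma\}.
\]
Since $D\setminus Z$ is dense in $D$, every point of $\bd P$ above $D_\sigma$ lies in the closure of $F(V_\sigma)$ for some chart. By Step 2, it suffices to cover each $V_\sigma$ by few balls of radius $\rho$.

The sets $V_\sigma$ decrease to the empty set as $\sigma\downarrow0$, so their volume tends to zero. Hence so does the subanalytic function $\varrho(\sigma):=\sup_{t\in V_\sigma}\dist(t,\bd V_\sigma)$, taken to be zero when $V_\sigma$ is empty. By (T2), $\varrho(\sigma)\le K\sigma^\beta$. Put $\lambda:=\max\{\varrho(\sigma),\rho\}\le1$. By (T4), $\bd V_\sigma$ is covered by $K\lambda^{1-d}$ balls of radius $\lambda$, and their doubles cover $V_\sigma$. Subdividing them gives at most $K\lambda\rho^{-d}$ balls of radius $\rho$.
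\end{proof}

\subsection{Convergence Rate}

\begin{theorem}[The convex rate without convexity]\label{thm:main}
Let Assumptions~\ref{ass:standing}--\ref{ass:sub} hold. Run the curvature stage, followed by the covering stage with $\mathcal F$ the family of all ellipsoids. The algorithm always returns an $\eps$-enclosure, and its expected number of scalarizations is
\[
O\bigl(\eps^{-(q-1)/2}\bigr)\qquad\text{as }\eps\downarrow0.
\]
The implied constant depends on the problem and is not used by the algorithm.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:curv}, the first stage costs $O(a^{-d/2})$ and resolves everything outside $D_\sigma$, where $\sigma\le2a^{1/(8d)}$. By Lemma~\ref{lem:sing}, the number $N$ in Theorem~\ref{thm:cover} is $O(a^{\beta'-d/2})$ for some $\beta'>0$. Since $\ln|G|=O(\log(1/a))$, we have $N\ln|G|=o(a^{-d/2})$. Theorem~\ref{thm:cover} and \eqref{eq:pack} complete the proof.
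\end{proof}

\section{The Price of Bounded Conditioning}\label{sec:conditioning}

\subsection{Lower Bounds}

Fix a unit vector $f\in H$, put $\eta:=\nu/4$, and consider the problem with
\begin{equation}\label{eq:example}
X=\B\times[-1,1]\subset\R^{q+1},\qquad\Gamma(x,t)=x+\eta tf+\tfrac14(1-t^2)e.
\end{equation}
The feasible set is convex and the objective is quadratic. For $t\in[0,1]$, \eqref{eq:cone} gives $\Gamma(x,t)-\Gamma(x,1)=(1-t)(\frac{1+t}4e-\eta f)\in C$, and the case $t\le0$ is symmetric. Hence
\[
P=(\B_+\cup\B_-)+C,\qquad\B_\pm:=\pm\eta f+\B.
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider problem \eqref{eq:example} and a sufficiently small $\eps$. Suppose that $k$ scalarizations, with arbitrary reference points and metrics $M_1,\dots,M_k$, give $\delta_H(A_k+C,P)\le\eps$. Then $k\ge c\,\eps^{-(q-1)/2}$. If $q\ge3$, then also
\[
\sum_{i=1}^k\kappa(M_i)^{(q-2)/2}\ \ge\ c\,\eps^{-(q-2)}.
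\]
\end{theorem}
\begin{proof}
Put $\delta:=2\eps/\nu$, and say that a cut $\E$ \emph{serves} $y$ if $y-\delta e\in\E-C$. The cuts resolve $D$ within $\delta$, so every point of $\B_+\cap\bd P$ is served by one of them.

\emph{Step 1 (the curved part).} Let $S_1$ consist of the points $y=\eta f-w$ with $|w|=1$, $|w-e|\le\nu/2$ and $\langle w,f\rangle\le0$. Such a point minimizes $\langle w,\cdot\rangle$ over $P$, so $S_1\subset\bd P$. If one cut serves $y,y'\in S_1$, then by convexity it serves their midpoint $\bar y$, and so $\bar y-\delta e\notin\B_+$. Since $|\bar y-\eta f|\le1-|y-y'|^2/8$, this forces $|y-y'|^2<8\delta$. The set $S_1$ has positive $d$-dimensional measure on a sphere, which proves the first bound.

\emph{Step 2 (localization).} Let $y=\eta f-w$ with $|w|=1$ and $|w-e|\le\nu/2$. We claim that
\begin{equation}\label{eq:local}
p\notin P,\quad y-\delta e\le_Cp\qquad\Longrightarrow\qquad|p-y|\le\gamma:=5\delta/\nu.
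\end{equation}
Write $p=y-\delta e+b$ with $b\in C$. It suffices to show $|b|\le4\delta/\nu$. Otherwise, let $b'$ be the positive multiple of $b$ of length $4\delta/\nu$, and put $\zeta:=b'-\delta e$. Since $w+\frac\nu2\B\subset C^+$, we have $\langle w,b'\rangle\ge2\delta$, so $\langle w,\zeta\rangle\ge\delta$. For small $\delta$,
\[
|y+\zeta-\eta f|^2=|\zeta-w|^2\le1-2\delta+\gamma^2\le1.
\]
Thus $y+\zeta\in\B_+$ and $p=y+\zeta+(b-b')\in P$, a contradiction.

\emph{Step 3 (the crease).} Let $q\ge3$ and
\[
S_2:=\{y:\ y\perp f,\ |y|^2=1-\eta^2,\ |y+e|\le\nu/4\}.
\]
This is a spherical cap of positive $(q-2)$-dimensional measure, because $1-\sqrt{1-\eta^2}<\nu/4$. For $y\in S_2$, the unit vectors $w_\pm:=\pm\eta f-y$ are within $\nu/2$ of $e$, and $y$ minimizes $\langle w_\pm,\cdot\rangle$ over $\B_\pm+C$. Hence $y-te\notin P$ for $t>0$, and $S_2\subset\bd P$.

Suppose that the cut $\E=\{p:\|p-v\|_M<s\}$ serves $y,y'\in S_2$. By \eqref{eq:local}, it contains points $p,p'$ within $\gamma$ of $y,y'$. Let $\bar y$ and $\bar p$ be the two midpoints, and put $t:=2\gamma/\eta$, which is at most $\eta$ for small $\delta$. Then
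\[
|\bar y\pm tf\mp\eta f|^2\le1-\eta^2+(\eta-t)^2\le1-\eta t\le(1-\gamma)^2.
\]
So $\bar p\pm tf\in\B_\pm$, and neither of these points lies in $\E$. Two applications of the parallelogram law give
\[
\|\bar p-v\|_M^2+\tfrac14\|p-p'\|_M^2\ <\ s^2\ \le\ \|\bar p-v\|_M^2+t^2\|f\|_M^2.
\]
Therefore $|p-p'|\le2t\sqrt{\kappa(M)}$, and $|y-y'|\le K\delta\sqrt{\kappa(M)}$. The $i$-th cut thus serves a part of $S_2$ of measure at most $K(\delta\sqrt{\kappa(M_i)})^{q-2}$. Summing over $i$ proves the second bound.
\end{proof}

\begin{remark}[Cone cuts]
By \eqref{eq:local}, a cut $y_0-\operatorname{int}C$ that is disjoint from $P$ serves only points of $S_1$ within $\gamma$ of $y_0$. Accuracy $\eps$ therefore requires at least $c\,\eps^{-(q-1)}$ such cuts.
\end{remark}

\subsection{The Matching Euclidean Bound}

\begin{theorem}[Rate of the Euclidean metric]\label{thm:euclid}
Let Assumptions~\ref{ass:standing}--\ref{ass:sub} hold. The covering stage alone, with $\mathcal F$ the family of Euclidean balls, returns an $\eps$-enclosure after an expected $O\bigl(\eps^{-\max\{(q-1)/2,\,q-2\}}\log^2(1/\eps)\bigr)$ scalarizations.
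\end{theorem}
\begin{proof}
By Theorem~\ref{thm:cover} and \eqref{eq:pack}, it suffices to bound $N$.

Let $u\in D$ with $\ell:=\ell(u)\ge a$. Let $y=u+\phi(u)e$, and let $\mathbf n$ be the unit normal to $\bd P$ at $y$ that points into $P$. By Lemma~\ref{lem:deriv} and Taylor's formula, there is $K_0$ with the following property. If $y+\zeta\in P$ and $|\zeta|\le\ell/2$, then $\langle\mathbf n,\zeta\rangle\ge-K_0|\zeta|^2/\ell$. If moreover $y+\zeta\in\bd P$, then $|\langle\mathbf n,\zeta\rangle|\le K_0|\zeta|^2/\ell$.

Put $\lambda:=\ell\min\{\frac14,\frac1{2K_0}\}$. The open ball of radius $\lambda$ centered at $y-\lambda\mathbf n$ consists of the points $y+\zeta$ with $\langle\mathbf n,\zeta\rangle<-|\zeta|^2/(2\lambda)$, so it misses $P$. A nearby point $y+\zeta\in\bd P$ has distance at most $|\langle\mathbf n,\zeta\rangle|+|\zeta|^2/(2\lambda)\le K|\pi\zeta|^2/\ell$ from this ball. By \eqref{eq:cone}, the ball resolves within $a$ all $u'\in D$ with $|u'-u|\le c\sqrt{a\ell}$.

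For $\sigma=2^ja<1$, the layer $\{u\in D:\sigma<\ell(u)\le2\sigma\}$ is covered by $K\sigma^{1-d}$ balls of radius $\sigma$. Hence a maximal $c\sqrt{a\sigma}$-separated subset has at most $K\sigma^{1-d/2}a^{-d/2}$ points, and the balls at these points resolve the layer. Finally, a small ball centered at $u+(\phi(u)-a/2)e$ resolves within $a$ all $u'$ with $|u'-u|\le\nu a/4$. So $Ka^{1-d}$ balls resolve $D_a$. Altogether,
\[
N\le Ka^{1-d}+Ka^{-d/2}\sum_{j\ge0:\ 2^ja<1}(2^ja)^{1-d/2}.
\]
This is $O(a^{-1/2})$ for $d=1$, $O(a^{-1}\log(1/a))$ for $d=2$, and $O(a^{1-d})$ for $d\ge3$.
\end{proof}

Define the \emph{worst-case exponent} of a class of metrics as the infimum of all $\alpha$ with the following property. Some algorithm using only these metrics reaches $\delta_H(A_k+C,P)\le\eps$ with an expected $O(\eps^{-\alpha})$ scalarizations, on each problem satisfying Assumptions~\ref{ass:standing}--\ref{ass:sub}. Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:euclid} give the following.

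\begin{corollary}[Worst-case exponents]
The class of all metrics has worst-case exponent $(q-1)/2$. For every fixed $\kappa_0\ge1$, the class $\{M:\kappa(M)\le\kappa_0\}$ has worst-case exponent $\max\{(q-1)/2,\,q-2\}$. The two differ exactly when $q\ge4$.
\end{corollary}

\begin{remark}[Regularization must vanish]
The metrics of \cite{adaptive} satisfy $\kappa(M_k)\le1+1/\eps_0$. With fixed $\eps_0$ and $q\ge3$, they need order $\eps^{-(q-2)}$ cuts on problem \eqref{eq:example}, wherever the reference points are placed. More generally, the convex rate on that problem requires $\max_i\kappa(M_i)\ge c\,\eps^{-(q-3)/(q-2)}$.
\end{remark}

\section{Second-Moment Metrics on Semiconcave Frontiers}\label{sec:moment}

For a natural class of problems, the search over ellipsoids can be replaced by rank-one updates. We call the frontier \emph{$L$-semiconcave}, for $L\ge1$, if
\begin{equation}\label{eq:semi}
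\phi(u+\xi)+\phi(u-\xi)-2\phi(u)\le L|\xi|^2\qquad(u,\xi\in H).
\end{equation}
Equivalently, $\phi-\frac L2|\cdot|^2$ is concave. Creases are allowed; by part (i) below, problem \eqref{eq:example} is an example.

\begin{lemma}[Sufficient conditions]
The frontier is $L$-semiconcave for some $L$ in each of the following cases.
\begin{enumerate}
\item $P$ is a union of closed balls of a common positive radius.
\item $\Gamma$ has a Lipschitz derivative near $X$, and every $x\in X$ with $\Gamma(x)\in\bd P$ lies in $\operatorname{int}X$ and satisfies $\operatorname{rank}\Gamma'(x)=q-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that each $y\in\bd P$ has a unit vector $w\in C^+$ with $\dist(y+\zeta,P)\le K|\zeta|^2$ for all $\zeta\perp w$. Since this distance is at most $|\zeta|$, only small $\zeta$ matter.

In case (i), take the inner normal at $y$ of a ball in $P$ that contains $y$. It lies in $C^+$, because the ball misses $y-\operatorname{int}C$. In case (ii), write $y=\Gamma(x)+b$ with $b\in C$, so that $\Gamma(x)\in\bd P$. The range of $\Gamma'(x)$ misses $-\operatorname{int}C$, so it equals $w^\perp$ for a unit $w\in C^+$. These points $x$ form a compact set. On it, the distance to $\bd X$ and the $(q-1)$-th singular value of $\Gamma'(x)$ are bounded below. Taylor's formula gives the estimate.

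Now $\langle w,e\rangle\ge\nu$, so each $\xi\in H$ has a lift $\zeta=\xi+te\perp w$ with $|\zeta|\le|\xi|/\nu$. With $u=\pi y$, \eqref{eq:cone} gives $\phi(u\pm\xi)\le\phi(u)\pm t+K|\xi|^2$. Add the two inequalities.
\end{proof}

The \emph{second-moment algorithm} has one parameter $\eps\in(0,1]$. While some $u\in D$ lies outside the projections onto $H$ of all terminal ellipsoids found so far, it does the following.
\begin{enumerate}
\item Use Lemma~\ref{lem:height} to find $\tau\in[\phi(u)-2\eps,\phi(u)-\eps]$. Put $v:=u+\tau e$ and $M_0:=I/\eps$.
\item For $j=0,1,\dots$, solve $(P_{M_j}(v))$, with displacement $z_j$ and value $s_j$. Form the cut-normal $g_j:=M_jz_j/s_j^2$. If $s_j<1$ and $\langle g_j,e\rangle\le2/\eps$, continue with
\[
M_{j+1}:=M_j+g_jg_j^\top.
\]
\item Otherwise, put $m:=j$ and record the \emph{terminal ellipsoid} $\{y:\|y-v\|_{M_m}<\min\{1,s_m\}\}$.
\end{enumerate}
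Thus $\eps^2M_j=\eps I+\sum_{i<j}(\eps g_i)(\eps g_i)^\top$ is a second-moment matrix of cut-normals with regularization $\eps$.

\begin{theorem}[The convex rate for second-moment metrics]\label{thm:moment}
Let Assumption~\ref{ass:standing} hold, and let the frontier be $L$-semiconcave. The second-moment algorithm stops after at most $K\eps^{-(q-1)/2}$ scalarizations, with $\delta_H(A_k+C,P)\le(L+4)\eps$. The constant $K$ depends only on $q,\nu,R,L$, and the algorithm does not use $L$.
\end{theorem}

\begin{proof}
All constants in this proof depend only on $q,\nu,R,L$.

\emph{Step 1 (accuracy).} Let $u+\xi$ lie in the projection of the terminal ellipsoid at $u$. By symmetry, the ellipsoid contains both points $v\pm(\xi+te)$ for some $t$. Since $M_m\succeq I/\eps$, we have $|\xi|^2\le\eps$. The ellipsoid misses $P$, so $\phi(u-\xi)>\tau-t$. Then \eqref{eq:semi} gives $\phi(u+\xi)<\tau+t+(L+4)\eps$. Hence $u+\xi$ is resolved within $(L+4)\eps$.

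\emph{Step 2 (cut-normals).} Semiconcavity provides, for each $u^*\in H$, a vector $p(u^*)\in H$ of length at most $1/\nu$ such that
\begin{equation}\label{eq:super}
\phi(u')\le\phi(u^*)+\langle p(u^*),u'-u^*\rangle+\tfrac L2|u'-u^*|^2\qquad(u'\in H).
\end{equation}
Consider a scalarization with $s_j<1$. Put $u^*:=u+\pi z_j$ and $p:=p(u^*)$. The point $v+z_j\in\bd P$ also minimizes the $M_j$-distance from $v$ over the region above the paraboloid in \eqref{eq:super}. So $M_jz_j$ is a positive multiple of $e-p$. Since $\langle g_j,z_j\rangle=1$,
\[
g_j=\frac{e-p}{\beta},\qquad\beta:=\langle e-p,z_j\rangle=\phi(u^*)+\langle p,u-u^*\rangle-\tau>0.
\]
By \eqref{eq:super} at $u'=u$ and $|z_j|^2\le\eps s_j^2$, we have $\beta\ge\eps(1-Ls_j^2/2)$. An update occurs exactly when $\beta\ge\eps/2$. Consequently, at termination, $\min\{1,s_m\}\ge L^{-1/2}$.

\emph{Step 3 (a body respected by all updates).} The function $\psi:=L|\cdot|^2-\phi$ is $L$-strongly convex, with subgradient $2Lu^*-p(u^*)$ at $u^*$. Let
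\[
\Theta_u:=\{w\in H:\ \psi(u')\ge\psi(u)+\langle w,u'-u\rangle-\eps\ \text{ for all }u'\in H\}
\]
be its $\eps$-subdifferential at $u$. For $u\in D$, these convex bodies lie in a fixed ball of radius $K$. By strong convexity, $\Theta_u$ contains the ball of radius $\sqrt\eps$ around $w_0:=2Lu-p(u)$. John's theorem gives a point $w_u$ and a closed ellipsoid $E_u$ centered at the origin with $w_u+E_u\subset\Theta_u\subset w_u+dE_u$. Put
\[
S_u:=\{\xi\in H:|\langle w,\xi\rangle|\le\eps\ \text{ for all }w\in E_u\}.
\]
Then $\vol(S_u)\vol(E_u)$ is a dimensional constant times $\eps^d$. Since $\Theta_u-\Theta_u\subset2dE_u$, we also have $\vol(E_u)\ge c\eps^{d/2}$, and $|\xi|\le2d\sqrt\eps$ on $S_u$.

Consider an update, with $u^*,p,\beta$ as in Step 2, and put $w^*:=2Lu^*-p$. Then
\[
\psi(u)-\psi(u^*)-\langle w^*,u-u^*\rangle=L|u-u^*|^2+\beta+\tau-\phi(u)\le L\eps+\beta\le3L\beta.
\]
So $w_0+\frac{\eps}{3L\beta}(w^*-w_0)\in\Theta_u$, and $|\langle w^*-w_0,\xi\rangle|\le6dL\beta$ for $\xi\in S_u$. Since $p(u)-p=w^*-w_0-2L(u^*-u)$, it follows that $|\langle p(u)-p,\xi\rangle|\le14dL\beta$. Define
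\[
T_u:=\{\xi+(\langle p(u),\xi\rangle+t)e:\ \xi\in S_u,\ |t|\le\eps\}.
\]
We have shown that $|\langle g_j,\zeta\rangle|\le K$ for every update and every $\zeta\in T_u$. Also $|\zeta|\le K\sqrt\eps$. Therefore
\begin{equation}\label{eq:respect}
\|\zeta\|_{M_j}^2\le K(1+j)\qquad(\zeta\in T_u).
\end{equation}

\emph{Step 4 (many updates force a large subdifferential).} Since $\vol(T_u)=2\eps\vol(S_u)$, \eqref{eq:respect} gives
\[
\det M_j\le K(1+j)^q\,\eps^{-2q}\vol(E_u)^2.
\]
Each update multiplies the determinant by $1+s_j^{-2}\ge2$, and $s_0\le2\sqrt\eps$. Thus $\det M_j\ge2^{j-3}\eps^{-q-1}$ for $j\ge1$. The inner loop is therefore finite, and
\begin{equation}\label{eq:dual}
\vol(E_u)\ge c\,2^{m/2}(1+m)^{-q/2}\eps^{d/2}.
\end{equation}
For $m=0$ this was noted in Step 3. By \eqref{eq:respect} and Step 2, the projection of the terminal ellipsoid contains $u+\gamma_mS_u$, where $\gamma_m:=c(1+m)^{-1/2}$.

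\emph{Step 5 (packing of slopes).} Fix $m$, and let $u_1,u_2,\dots$ be the points treated with exactly $m$ updates, in order. Then $u_j-u_i\notin\gamma_mS_{u_i}$ for $i<j$. We claim that no $w$ belongs to more than $(1+16/\gamma_m)^d$ of the sets $w_{u_i}+\frac12E_{u_i}$.

Let $J$ be a finite set of indices whose sets contain $w$. For $i,j\in J$ and $b\in\frac12E_{u_i}$, we have $w+b\in\Theta_{u_i}$ and $w\in\Theta_{u_j}$. Adding the two defining inequalities gives $\langle b,u_j-u_i\rangle\le2\eps$, so $u_j-u_i\in4S_{u_i}$. Hence the symmetric convex set $V:=\operatorname{conv}\{u_j-u_l:j,l\in J\}$ lies in $8S_{u_i}$ for every $i\in J$. In the norm with unit ball $V$ on its span, the points $u_j$, $j\in J$, have pairwise distances in $(\gamma_m/8,1]$. A volume comparison proves the claim.

All these sets lie in a fixed ball. By the claim and \eqref{eq:dual}, the number of points $u_i$ is at most $K(1+m)^q2^{-m/2}\eps^{-d/2}$. Each costs $m+2$ scalarizations, and summing over $m$ completes the proof.
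\end{proof}

\section{Conclusion}\label{sec:conclusion}

On nonconvex problems, norm minimization removes ellipsoids, and their shape governs the convergence exponent. Under Assumptions~\ref{ass:standing}--\ref{ass:sub}, adaptive metrics yield certified enclosures at the convex rate in expectation. With four or more objectives, outer approximations built from uniformly conditioned ellipsoids cannot achieve this in the worst case. These are statements about the number of globally solved scalarizations; we have not tested the algorithms numerically.

\subsection{Open Questions}

The first question concerns intermediate conditioning. For $q\ge3$, Theorem~\ref{thm:lower} shows that a cap $\kappa$ on the condition number can force order $\eps^{-(q-1)/2}+(\eps\sqrt\kappa)^{-(q-2)}$ cuts. We do not know whether this is attained, up to logarithms, on all smooth subanalytic problems when $\kappa$ grows with $1/\eps$.

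It would also be useful to replace the covering stage by a deterministic local update, as Theorem~\ref{thm:moment} does for semiconcave frontiers. Finally, a certified lower bound on the value of a scalarization already gives a valid cut. How large an optimality gap is compatible with the convex rate remains to be determined.

\end{document}
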